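# Robust estimation beyond the root-n rate using marginal models for outcome and covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Information on a covariate distribution is known to reduce the variance of estimators of an outcome parameter. We show that it can also improve their rate of convergence, while inference stays valid under every outcome-covariate relationship. For smooth parametric marginal models, we determine up to constants the length of the shortest such confidence interval, at every joint law and sample size. It is the infimum, over influence functions, of the $L_2$ norm divided by $n^{1/2}$ plus the supremum norm divided by $n$. An augmented estimator attains this rate under a correct working model. With a known covariate distribution, a monotone association and a monotone score, it needs no working model and loses no logarithmic factor. As an example, the population percentile of a noisy proxy allows a Pareto index $\theta<2$ to be estimated at the optimal rate $n^{-2/(2+\theta)}/\log n$.

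**MSC2020 subject classifications:** Primary 62G20; secondary 62G15, 62G35.

**Keywords and phrases:** Adaptive inference, augmented estimator, Hellinger distance, infinite information, marginal models.

## 1. Introduction

How much faster can we learn about an outcome $Y$ if we know the distribution of a covariate $X$? Suppose that $Y\sim N(\theta,1)$ is a biomarker and that $X$ is a binary diagnosis whose prevalence $p_0$ is known from a registry. For any cutoff $c$ and any joint law,
$$\Phi(\theta-c)=p_0+E\{I(Y>c)-X\},$$
where $\Phi$ is the standard normal distribution function. Replacing the expectation by a sample mean gives an estimator of $\theta$. Now suppose that the diagnosis happens to be $X=I(Y>c)$. Then all $n$ summands vanish, and we can assert with 95% confidence that the expectation is within $3/n$ of zero. The resulting interval for $\theta$ has length of order $n^{-1}$, although its validity never depended on the threshold relationship.

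Two difficulties stand between this example and a general theory. First, exact relationships are rare. A function of $Y$ may be only approximately a function of $X$, and we need to know what the approximation is worth. Second, these functions are unknown, and learning them could cost more than they gain.

Existing theory is of first order. Mao (2024) derived robust augmented estimators by alternating projections between an outcome model and a covariate model. Efficient root-$n$ estimation was studied for known marginals by Bickel, Ritov and Wellner (1991), and for parametric marginals by Peng and Schick (2004) and by Medovikov, Panchenko and Prokhorov (2024), who assume finite information. Closest to our question, Peng and Schick (2009) observed that the improvement over a marginally efficient estimator can be as large as 100%. A zero variance bound, however, does not tell us the rate. Rates faster than $n^{-1/2}$ are known when a special copula is given (Einmahl and van den Akker, 2011), and in integration with many control variates (Portier and Segers, 2019). To our knowledge, the optimal rate under marginal models with unrestricted dependence has not been determined.

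We determine it here. A duality argument first gives a lower bound at each joint law. We then attain the bound with an augmented estimator of Mao's form, fitted either through a working model or directly from the data. Finally, we compute the rate in examples. Every exponent between $1/2$ and $1$ occurs, even for smooth and positive joint densities.

## 2. General theory

### 2.1. Set-up

We observe $n\ge 8$ independent copies of $(Y,X)\in\mathbb R^p\times\mathbb R^q$. The marginal laws are $F_\beta$ and $G_\beta$, with $\beta$ in a bounded open convex set $B\subset\mathbb R^d$. The target is the first component $\theta=e^{\mathrm T}\beta$. The two marginals may have separate or shared parameters, and $G_\beta$ may be known. Let $\mathcal M$ be the set of *all* joint laws with such marginals. Call a confidence interval *robust* if it covers $\theta$ with probability at least $1-\alpha$ under every law in $\mathcal M$.

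For a pair $h=(g,f)$ of bounded Borel functions, write $h(Y,X)=g(Y)-f(X)$ and
$$\|h\|_P=(Ph^2)^{1/2},\qquad \|h\|_\infty=\sup|g|+\sup|f|,$$
where $Ph$ denotes expectation under $P$. Put $M_\beta h=F_\beta g-G_\beta f$ and $D_\beta h=\partial M_\beta h/\partial\beta$.

Let $\mathcal A$ consist of the pairs $(1_O,0)$ and $(0,1_O)$, where $O=\{z:z\le t\}$ is an orthant and each coordinate of $t$ is rational or $+\infty$. Let $\mathcal V$ be the linear span of $\mathcal A$. The variation norm $\|h\|_{\mathcal V}$ is the sum of the absolute coefficients of $h\in\mathcal V$, so $\|h\|_\infty\le\|h\|_{\mathcal V}$. We assume the following throughout.

**(C1)** (Smoothness): $F_\beta$ and $G_\beta$ are differentiable in total variation, with $|D_\beta h|\le L\|h\|_\infty$ and $|D_\beta h-D_{\beta'}h|\le L|\beta-\beta'|\,\|h\|_\infty$.

**(C2)** (Identifiability): $\sup_{h\in\mathcal A}|M_\beta h-M_{\beta'}h|\ge\lambda|\beta-\beta'|$ for some $\lambda>0$.

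Neither condition restricts the dependence between $Y$ and $X$. The first gives
$$|M_{\beta'}h-M_\beta h-(\beta'-\beta)^{\mathrm T}D_\beta h|\le \tfrac12L|\beta'-\beta|^2\|h\|_\infty .\tag{1}$$
Unless stated otherwise, $C$ denotes constants depending only on $(L,\lambda,p,q)$. Proofs not given in the text are in Section 5.

**Lemma 1.** *(a) For all $\beta\in B$ and $v\in\mathbb R^d$, some $k\in\mathcal V$ has $D_\beta k=v$ and $\|k\|_{\mathcal V}\le2|v|/\lambda$.*

*(b) There is an estimator $\hat\beta$ based on $m$ observations, with countably many values in $B$, such that $mE|\hat\beta-\beta|^2\le C$ throughout $\mathcal M$.*

### 2.2. The optimal rate

**Definition 1.** *Let $\mathcal G_\beta=\{h:D_\beta h=e\}$. For $P\in\mathcal M$ with parameter $\beta$, define*
$$r_n(P)=\inf_{h\in\mathcal G_\beta}R_n(h;P),\qquad R_n(h;P)=\frac{\|h\|_P}{n^{1/2}}+\frac{\|h\|_\infty}{n}.\tag{2}$$
*Define $r_n^{\mathcal V}(P)$ in the same way, with $h\in\mathcal V\cap\mathcal G_\beta$ and $\|h\|_{\mathcal V}$ in place of $\|h\|_\infty$.*

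By (C1) and Lemma 1(a),
$$(Ln)^{-1}\le r_n(P)\le r_n^{\mathcal V}(P)\le 4\lambda^{-1}n^{-1/2}.$$
Moreover, $n^{1/2}r_n(P)$ decreases to $\sigma(P)=\inf_{h\in\mathcal G_\beta}\|h\|_P$.

To interpret this limit, suppose that the marginals have separate parameters and square-integrable scores, with $\theta$ belonging to the outcome. Then $h\in\mathcal G_\beta$ says that, up to constants, $g$ is an influence function for $\theta$ in the outcome model and $f$ is orthogonal to the covariate scores. Bounded functions are dense among such $g$ and $f$. Hence $\sigma(P)^2$ is the variance to which the projections in Theorem 1 of Mao (2024) converge. When it is zero, both terms of (2) matter.

**Theorem 1** (Lower bound)**.** *Fix $\beta\in B$ and $\epsilon>0$. There is $c>0$, depending only on $L,\lambda,\epsilon$ and the distance from $\beta$ to $\partial B$, with the following property. For every $n$ and every $P\in\mathcal M$ with parameter $\beta$, some $Q\in\mathcal M$ satisfies*
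$$\theta(Q)=\theta(P)+c\,r_n(P),\qquad \sup_E|P^n(E)-Q^n(E)|\le\epsilon .$$
*Consequently, every robust interval has length at least $c\,r_n(P)$ with $P$-probability at least $1-2\alpha-\epsilon$.*

The proof follows the tradition of Hellinger moduli and their duals (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). The two terms of (2) correspond to two changes that $n$ observations cannot detect: a tilt of size $n^{-1/2}$, and a relocation of mass $n^{-1}$. The latter also absorbs the curvature of the marginal models.

### 2.3. Robust augmented estimation

Let $m$ be the largest power of two with $4m\le n$. Since $m>n/8$, we have $r_m\le8r_n$ and $r_m^{\mathcal V}\le 8r_n^{\mathcal V}$. Take disjoint pilot, training and evaluation samples of sizes $m$, $2m$ and $m$. The pilot sample gives the $\hat\beta$ of Lemma 1 and $\hat\theta_{\rm init}=e^{\mathrm T}\hat\beta$. The training sample is used to choose some $\hat h=(\hat g,\hat f)\in\mathcal G_{\hat\beta}$. With $\mathbb P_m$ the empirical measure of the evaluation sample, set
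$$\tilde\theta=\hat\theta_{\rm init}+(\mathbb P_m-F_{\hat\beta})\hat g-(\mathbb P_m-G_{\hat\beta})\hat f,\qquad \tilde s=R_m(\hat h;\mathbb P_m).\tag{3}$$
As in Mao (2024), each correction is an empirical mean minus a model-based mean. We report $(\hat\theta,\hat s)=(\tilde\theta,\tilde s)$ if $\tilde s\le m^{-1/2}$, and $(\hat\theta,\hat s)=(\hat\theta_{\rm init},m^{-1/2})$ otherwise.

**Lemma 2** (Robustness)**.** *However $\hat h$ is chosen, $E(|\hat\theta-\theta|/\hat s)\le C_1$ throughout $\mathcal M$, where $C_1$ depends only on $(L,\lambda,p,q)$. Hence $\hat\theta\pm C_1\hat s/\alpha$ is a robust interval, and $\hat\theta$ is uniformly root-$n$ consistent. Under $P$, we also have $E(\hat s\mid\hat\beta,\hat h)\le R_m(\hat h;P)$.*

Using $\hat\beta$ in the constraint costs little. If $h\in\mathcal G_\beta$, then (C1) and Lemma 1(a) give $k$ with $h+k\in\mathcal G_{\hat\beta}$ and $\|k\|_{\mathcal V}\le2L\lambda^{-1}|\hat\beta-\beta|\,\|h\|_\infty$. Adding $k$ increases $R_m$ by at most $2m^{-1/2}\|k\|_{\mathcal V}$. Thus
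$$\inf_{h\in\mathcal G_{\hat\beta}}R_m(h;P)\le Kr_m(P),\qquad K=1+4L\lambda^{-1}m^{1/2}|\hat\beta-\beta|,\tag{4}$$
where $EK\le C$. The same argument gives the analogue of (4) for the variation norm.

Now let $\hat P$ be a joint law fitted to the training sample under a working model, with its parameters rounded to a countable grid. Choose $\hat h$ to minimize $R_m(h;\hat P)$ over $\mathcal G_{\hat\beta}$ to within a factor of two. Write $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 2** (Local rate optimality)**.** *For this choice and every $P\in\mathcal M$,*
$$R_m(\hat h;P)\le16K\{1+m^{1/2}H(\hat P,P)\}^2\,r_n(P).$$
*In particular, if $H(\hat P,P)=O_p(n^{-1/2})$, as under a correct regular parametric working model, then both $\hat\theta-\theta$ and $\hat s$ are $O_p\{r_n(P)\}$.*

*Proof.* The triangle inequality gives $|\,\|h\|_P-\|h\|_{\hat P}|\le\|h\|_\infty H(\hat P,P)$. So $R_m(h;P)$ and $R_m(h;\hat P)$ are within a factor $1+m^{1/2}H(\hat P,P)$ of each other, for all $h$. Apply this twice, and then use (4) and Lemma 2. □

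**Remark 1.** The working model may consist of $P$ alone. Therefore, for fixed $\alpha<1/2$,
$$\inf_{\text{robust intervals}}E_P(\text{length})\asymp r_n(P),$$
with constants that depend neither on $n$ nor on how $P$ couples its marginals.

### 2.4. Estimation without a working model

Arrange the training sample in pairs $(Z_{i,1},Z_{i,-1})$, $i=1,\ldots,m$, and let $(\omega_{ai})$ be a Hadamard matrix of order $m$. Row $a$ selects the half-sample $(Z_{i,\omega_{ai}})_{i\le m}$, with empirical measure $\mathbb S_a$. Any two half-samples share exactly $m/2$ observations. Using the same rule for each $a$, let $h_a$ minimize the convex criterion
$$m^{-1/2}\|h\|_{\mathbb S_a}+m^{-1}\|h\|_{\mathcal V}\quad\text{over } h\in\mathcal V\cap\mathcal G_{\hat\beta}\tag{5}$$
to within a factor of two. Then use $\hat h=m^{-1}\sum_ah_a$ in (3).

**Theorem 3** (Adaptation)**.** *For this choice, $E_P\hat s\le Cr_n^{\mathcal V}(P)$ for every $P\in\mathcal M$. Hence $\hat\theta-\theta=O_p\{r_n^{\mathcal V}(P)\}$, uniformly over $\mathcal M$.*

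The penalty in (5) is of the kind used in the highly adaptive lasso (Benkeser and van der Laan, 2016), and balanced half-samples come from McCarthy (1969). We borrow from classification theory the idea that combining fits removes logarithmic factors, and that it suffices to study two fits at a time (Larsen, 2023; Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026; Montasser, 2026).

## 3. Applications

In this section the covariate distribution is known and $\beta=\theta$ is a scalar. Write $F=F_\theta$, $\langle a,b\rangle=F(ab)$, and $\dot l$ for the outcome score, so that $D_\theta h=\langle\dot l,g\rangle$. Following Mao (2024), let $Ag=E\{g(Y)\mid X\}$ and $A^{\mathrm T}f=E\{f(X)\mid Y\}$. The operator $S=A^{\mathrm T}A$ is a nonnegative self-adjoint contraction on $L_2(F)$, and
$$\|(g,f)\|_P^2\ge\|(g,Ag)\|_P^2=\langle g,g-Sg\rangle .\tag{6}$$

### 3.1. Outcomes with a bounded score

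Let $I_k=\sum_{j=0}^{k-1}\langle\dot l,S^j\dot l\rangle$. The first term is the Fisher information in $Y$ alone. The others are the autocovariances of the score along the Gibbs sampler that alternates between $X\mid Y$ and $Y\mid X$.

**Proposition 1** (Rate gain by slow mixing)**.** *If $|\dot l|\le b$, then $\sigma(P)^2=1/I_\infty$ and*
$$(nI_n)^{-1/2}\le r_n(P)\le(1+2bI_1^{-1/2})\,(nI_{\lfloor\sqrt n\rfloor})^{-1/2}.$$

Thus the root-$n$ rate is beaten exactly when the autocovariances are not summable. The identity for $\sigma(P)$ is a form of the variational formula for reversible chains (Kipnis and Varadhan, 1986).

### 3.2. Monotonically related covariates

Let $Y$ and $X$ be real. Call $P$ *monotone* if the conditional law of each variable is stochastically increasing in the other. This holds whenever the joint density has a monotone likelihood ratio (Lehmann, 1966). Negative association is handled by changing the sign of $X$.

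**Proposition 2** (Adaptation to monotone association)**.** *If $P$ and $\dot l$ are monotone, then $r_n^{\mathcal V}(P)\le13\,r_n(P)$.*

Hence the single interval of Section 2.4 is valid under all joint laws, and at every monotone law it is within a constant factor of the best robust interval designed for that law.

**Example 1** (An unknown cutoff)**.** In the opening example, $P$ is monotone and $\dot l(y)=y-\theta$. A multiple of the pair $(I(y>c),I(x=1))$ belongs to $\mathcal G_\theta$ and vanishes almost surely. So $r_n(P)\asymp n^{-1}$, and Theorem 3 attains this rate without knowing $c$, or even that a cutoff exists.

**Example 2** (A scrambled covariate)**.** Some structure is necessary for adaptation. Let $Y\sim N(\theta,1)$ with $|\theta|<1$, and let $X$ be uniform. For every $n$ and every robust interval, there is a $P\in\mathcal M$ with $r_n(P)\le6/n$ under which the length is at least $c_\epsilon n^{-1/2}$ with probability at least $1-2\alpha-\epsilon$. See Section 5.7.

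### 3.3. Heavy-tailed outcomes

Let $Y$ be an income following the Pareto law $\Pr(Y>y)=y^{-\theta}$, $y\ge1$. Conditions (C1) and (C2) hold when $B$ is a bounded interval away from zero. Let $X$ be the subject's population percentile in some other record, so that $X$ is known to be uniform. Suppose that, unknown to the analyst, this record equals $Y+\varepsilon$, where $\varepsilon$ is independent centered Gaussian noise of positive variance.

**Proposition 3** (Rate gain by a noisy proxy)**.** *Under this law,*
$$r_n(P)\asymp\begin{cases}n^{-1/2},&\theta>2,\\ (n\log^3n)^{-1/2},&\theta=2,\\ n^{-2/(2+\theta)}/\log n,&0<\theta<2,\end{cases}$$
*with constants depending on $\theta$ and $\operatorname{var}(\varepsilon)$. The estimator and interval of Section 2.4 attain these rates.*

For $\theta=3/2$, the optimal rate is $n^{-4/7}/\log n$. The joint density is positive, so no nonconstant function of $Y$ equals a function of $X$. Every fixed influence function therefore has positive variance. For $\theta\le2$, any estimator with such an influence function, including a step-$k$ estimator of Mao (2024) with $k$ fixed, has asymptotic relative efficiency zero.

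## 4. Discussions

A better rate requires structure in the outcome as well as the covariate. With a nonparametric outcome model there is only one influence function $g$, and the variance cannot fall below $E[\operatorname{var}\{g(Y)\mid X\}]$. A parametric model lets us choose $g$ to vary mainly where $X$ predicts $Y$ well. A strong association in a small part of the sample space, such as the upper tail in Section 3.3, is then enough.

This also shows the price of the gain. Our intervals are robust to the joint law, but they rely on the marginal models. An error of size $\eta$ in total variation in either marginal can shift the mean of $\mathbb P_m\hat h$ by an amount of order $\eta\|\hat h\|_\infty$, and $\|\hat h\|_\infty$ may be of order $nr_n(P)$.

Our results concern rates, and the constants in Lemma 2 are conservative. Sharp constants and limit distributions remain open. So do extensions to infinite-dimensional covariate models, such as independent components, and a version of Proposition 2 with nuisance parameters.

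## 5. Proofs and technical details

### 5.1. Proof of Lemma 1

By (1) and (C2),
$$\sup_{h\in\mathcal A}|t^{\mathrm T}D_\beta h|\ge\lambda|t|\qquad(t\in\mathbb R^d).\tag{7}$$
So the closed convex hull of $\pm D_\beta\mathcal A$ contains the ball of radius $\lambda$. In finite dimensions, the convex hull itself then contains the open ball. This proves (a).

For (b), and again in Section 5.4, we use a standard maximal inequality. If $\mathbb Q_k$ is the empirical measure of $k$ independent draws from $Q$ and $u$ is a fixed bounded function, then
$$E\sup_{h\in\mathcal A}|(\mathbb Q_k-Q)(uh)|^2\le C_0^2\,Qu^2/k,\tag{8}$$
where $C_0$ depends only on $(p,q)$. Indeed, $u\mathcal A$ is a union of two countable VC-subgraph classes with envelope $|u|$ (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1).

Let $\hat\beta$ minimize $\sup_{h\in\mathcal A}|\mathbb Q_mh-M_bh|$ to within $m^{-1/2}$, over $b$ in a countable dense subset of $B$. By (C2),
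$$\lambda|\hat\beta-\beta|\le2\sup_{h\in\mathcal A}|(\mathbb Q_m-Q)h|+m^{-1/2}.$$
Now apply (8) with $u=1$. □

### 5.2. Proof of Theorem 1

*Step 1: a least favorable direction.* By Lemma 1(a), $v\mapsto\inf\{R_n(h;P):D_\beta h=v\}$ is a finite seminorm on $\mathbb R^d$. A supporting functional at $e$ gives $t\in\mathbb R^d$ with
$$t^{\mathrm T}e=r_n(P),\qquad |t^{\mathrm T}D_\beta h|\le R_n(h;P)\quad\text{for all }h.$$
Consider the space of all $(u,h)$, with $u\in L_2(P)$ and $h$ a bounded pair, normed by $n^{-1/2}\|u\|_P+n^{-1}\|h\|_\infty$. On the subspace where $u=h(Y,X)$, the functional $t^{\mathrm T}D_\beta h$ has norm at most one. Extend it by the Hahn–Banach theorem, and represent its $L_2(P)$ component by $s$. Then
$$\|s\|_P\le n^{-1/2},\qquad|t^{\mathrm T}D_\beta h-P(sh)|\le\|h\|_\infty/n\quad\text{for all }h.\tag{9}$$
Together with (7), this gives $|t|\le2\lambda^{-1}n^{-1/2}$.

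*Step 2: tilting.* Take $c\in(0,1]$ with $2c/\lambda$ less than the distance from $\beta$ to $\partial B$. Put $\beta'=\beta+ct$ and $d\mu=(1+cs)_+dP$. The negative part of $1+z$ is at most $z^2/4$. So (1) and (9) yield
$$|\mu h-M_{\beta'}h|\le\Big(\frac{c^2}4+c+\frac{2Lc^2}{\lambda^2}\Big)\frac{\|h\|_\infty}n\le\delta\|h\|_\infty,\qquad\delta=\frac{(2+2L\lambda^{-2})c}{n}.$$
Thus the marginals of $\mu$ satisfy $\|\mu_Y-F_{\beta'}\|\le\delta$ and $\|\mu_X-G_{\beta'}\|\le\delta$, where $\|\nu\|=\sup_{|g|\le1}|\nu g|$. Since $|(1+z)_+^{1/2}-1|\le|z|$, we also have $H(\mu,P)\le cn^{-1/2}$.

*Step 3: restoring the marginals.* We use a version of the rounding device of Altschuler, Weed and Rigollet (2017). Let
$$a=\frac{d(\mu_Y\wedge F_{\beta'})}{d\mu_Y},\qquad b=\frac{d(\mu_X\wedge G_{\beta'})}{d\mu_X},\qquad d\mu'=a(y)b(x)\,d\mu .$$
Then $\mu'_Y\le F_{\beta'}$ and $\mu'_X\le G_{\beta'}$. As $1-ab\le(1-a)+(1-b)$, we have $\|\mu-\mu'\|\le2\delta$. Hence $w=1-\|\mu'\|$ lies in $[0,3\delta]$. Define
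$$Q=\mu'+w^{-1}(F_{\beta'}-\mu'_Y)\times(G_{\beta'}-\mu'_X),$$
omitting the last term if $w=0$. This law has marginals $F_{\beta'}$ and $G_{\beta'}$, so $\theta(Q)=\theta(P)+cr_n(P)$. Moreover, $H(Q,\mu)^2\le\|Q-\mu\|\le5\delta$. Therefore
$$\sup_E|P^n(E)-Q^n(E)|\le n^{1/2}H(P,Q)\le c+(5n\delta)^{1/2},$$
which is at most $\epsilon$ for small $c$. A robust interval then contains both $\theta(P)$ and $\theta(Q)$ with $P$-probability at least $1-2\alpha-\epsilon$. □

### 5.3. Proof of Lemma 2

Let $P\in\mathcal M$, and condition on the pilot and training samples. Since $D_{\hat\beta}\hat h=e$,
$$\tilde\theta-\theta=(\mathbb P_m-P)\hat h+\{M_\beta\hat h-M_{\hat\beta}\hat h-(\beta-\hat\beta)^{\mathrm T}D_{\hat\beta}\hat h\}.$$
By (1), the term in braces is at most $\frac12Lm|\hat\beta-\beta|^2\tilde s$ in absolute value. The first term vanishes if $\|\hat h\|_P=0$. Otherwise, put
$$U=\frac{m^{1/2}|(\mathbb P_m-P)\hat h|}{\|\hat h\|_P},\qquad W=\frac{m^{1/2}|(\mathbb P_m-P)\hat h^2|}{\|\hat h\|_P\|\hat h\|_\infty}.$$
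Both have second moment at most one, and $\|\hat h\|_P\le\|\hat h\|_{\mathbb P_m}+Wm^{-1/2}\|\hat h\|_\infty$. It follows that $|(\mathbb P_m-P)\hat h|\le U(1+W)\tilde s$. Whichever estimator is reported,
$$|\hat\theta-\theta|/\hat s\le U(1+W)+\tfrac12Lm|\hat\beta-\beta|^2+m^{1/2}|\hat\beta-\beta|.$$
The right side has bounded expectation by Lemma 1(b). Coverage follows from Markov's inequality, root-$n$ consistency from $\hat s\le m^{-1/2}$, and the last assertion from $\hat s\le\tilde s$ and Jensen's inequality. □

### 5.4. Proof of Theorem 3

Condition on $\hat\beta$. For measurability, fix a $\|\cdot\|_{\mathcal V}$-dense sequence in $\mathcal V\cap\mathcal G_{\hat\beta}$, and let $h_a$ be its first element that comes within a factor of two of the positive infimum in (5). Let $J_a$ be the value attained. It is bounded by a constant, by Lemma 1(a). Comparing $h_a$ with any fixed $h$ and using the variation-norm version of (4), we get
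$$(EJ_a^2)^{1/2}\le\rho:=2Kr_m^{\mathcal V}(P).$$
Since $\|h_a\|_{\mathcal V}\le mJ_a$,
$$E\|\hat h\|_\infty\le m\rho,\qquad E\|h_a\|_P^2\le m^2\rho^2.\tag{10}$$

Fix $a\ne b$, and let $E'$ denote expectation given the observations shared by the two half-samples. These occupy the same positions in both, so $h_a$ and $h_b$ are conditionally independent and identically distributed. With $u(y,x)=E'h_a(y,x)$, we thus have
$$E'P(h_ah_b)=\|u\|_P^2=E'P(uh_a).$$
Let $\mathbb T$ be the empirical measure of the $m/2$ unshared observations in half-sample $a$. They are independent of $u$, and $\mathbb Th_a^2\le2\mathbb S_ah_a^2\le2mJ_a^2$. By the Cauchy–Schwarz inequality and (8),
$$\begin{aligned}\|u\|_P^2&\le E'\mathbb T(uh_a)+E'\Big\{\|h_a\|_{\mathcal V}\sup_{h\in\mathcal A}|(\mathbb T-P)(uh)|\Big\}\\&\le(1+C_0)\,\|u\|_P\,(2mE'J_a^2)^{1/2}.\end{aligned}$$
Hence $EP(h_ah_b)\le2(1+C_0)^2m\rho^2$. Summing over all $(a,b)$, with (10) for the $m$ diagonal terms, gives
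$$E\|\hat h\|_P^2\le\{1+2(1+C_0)^2\}m\rho^2 .$$
So $ER_m(\hat h;P)\le C\rho$. Average over $\hat\beta$ and apply Lemma 2. □

### 5.5. Proof of Proposition 1

Let $g_k=\sum_{j<k}S^j\dot l$. Then $|g_k|\le kb$, $\langle\dot l,g_k\rangle=I_k$, and $g_k-Sg_k=\dot l-S^k\dot l$. As $S$ is nonnegative, $\langle g_k,g_k-Sg_k\rangle\le I_k$. The pair $(g_k,Ag_k)/I_k$ therefore gives
$$r_n(P)\le(nI_k)^{-1/2}+2kb/(nI_k).$$
Taking $k=\lfloor\sqrt n\rfloor$ proves the upper bound. Keeping $k$ fixed gives $\sigma(P)^2\le1/I_k$.

Conversely, $\langle\dot l,S^j\dot l\rangle$ is nonincreasing in $j$, so $\langle S^n\dot l,S^n\dot l\rangle\le I_n/n$. For any $h=(g,f)\in\mathcal G_\theta$, the Cauchy–Schwarz inequality and (6) give
$$1=\langle g_n-Sg_n,g\rangle+\langle S^n\dot l,g\rangle\le I_n^{1/2}\|h\|_P+(I_n/n)^{1/2}\|h\|_\infty=(nI_n)^{1/2}R_n(h;P).$$
This proves the lower bound and, as $n\to\infty$, that $\sigma(P)^2\ge1/I_\infty$. □

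### 5.6. Proof of Proposition 2

Assume that $\dot l$ is nondecreasing; the other case is symmetric. Fix $h=(g,f)\in\mathcal G_\theta$, and put $b=\|h\|_\infty$ and $\tau=\|h\|_P^2+b^2/n$. We replace $h$ by a monotone pair, combining conditional expectations with clipping in the manner of Hampel (1974).

Let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. The map
$$u\mapsto\Big[\frac{Su+\tau\dot l}{1+n^{-1}}\Big]_b$$
is a strict contraction in the supremum norm, and it preserves the closed set of nondecreasing functions bounded by $b$. It thus has a nondecreasing fixed point $g^*$. Since $|g|\le b$, the definition of truncation gives, pointwise,
$$\{(1+n^{-1})g^*-Sg^*-\tau\dot l\}(g-g^*)\ge0 .$$
So the convex functional
$$\Psi(u)=\langle u,u-Su\rangle+n^{-1}\langle u,u\rangle-2\tau\langle\dot l,u\rangle$$
has nonnegative derivative at $g^*$ in the direction $g-g^*$. By (6), $\Psi(g^*)\le\Psi(g)\le-\tau$. With $h^*=(g^*,Ag^*)$ and $a=\langle\dot l,g^*\rangle$, this implies
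$$0\le\|h^*\|_P^2\le\tau(2a-1)\le\tau a^2 .$$
Hence $a\ge1/2$. The pair $h^*/a$ belongs to $\mathcal G_\theta$, has monotone components bounded by $2b$, and satisfies $\|h^*/a\|_P\le\|h\|_P+n^{-1/2}b$.

Under any finite measure, a monotone function bounded by $2b$ is an $L_2$-limit of step functions with rational knots and coefficient sum at most $6b$. Apply this to the two components, under $(1+|\dot l|)\,dF$ and the law of $X$, and rescale by a factor tending to one to restore the constraint. We obtain
$$r_n^{\mathcal V}(P)\le n^{-1/2}\|h\|_P+b/n+12b/n\le13R_n(h;P).\qquad\square$$

### 5.7. Details for Example 2

Take $\theta=0$, and divide the range of each variable into $2k$ equiprobable intervals. For a permutation $\pi$, let $P_\pi$ choose $j$ uniformly and then draw $X$ and $Y$ independently from their marginals conditioned on intervals $j$ and $\pi(j)$. Under $P_\pi$, the indicator $I(Y>0)$ is a function of $X$. Hence $r_n(P_\pi)\le2/\{\Phi'(0)n\}\le6/n$.

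Let $P_0$ be the law under which $Y$ and $X$ are independent. Given that no two observations share an interval in either coordinate, the average of $P_\pi^n$ over $\pi$ coincides with $P_0^n$. This average therefore converges to $P_0^n$ in total variation as $k\to\infty$. Under $P_0$, every $h\in\mathcal G_0$ has $\|h\|_{P_0}^2\ge\operatorname{var}\{g(Y)\}\ge\langle\dot l,g\rangle^2=1$, so $r_n(P_0)\ge n^{-1/2}$. Apply Theorem 1 at $P_0$ with $\epsilon/2$. For large $k$, the claim then holds for at least one $P_\pi$. □

### 5.8. Proof of Proposition 3

Both $r_n(P)$ and monotonicity are invariant under strictly increasing transformations of $X$, so we may take $X=Y+\varepsilon$. Constants here may depend on $\theta$ and $\operatorname{var}(\varepsilon)$. The derivative of the Pareto distribution function in $\theta$ is $w(y)=y^{-\theta}\log y$, so $D_\theta h=\int_1^\infty gw'\,dy$. For an integer $T\ge2$, put
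$$W_T=\int_1^Ty^{1-\theta}\log^2y\,dy\ \ge\ c\max(1,\,T^{2-\theta}\log^2T).$$

*Upper bound.* Let $g_T(y)=\int_1^TI(u\le y)\,u\log u\,du$ and $h=(g_T,g_T)$. Then $\|h\|_\infty\le T^2\log T$, and integration by parts gives $D_\theta h=-W_T$. With $Y_T=\min(Y,T)$,
$$|g_T(Y)-g_T(Y+\varepsilon)|\le|\varepsilon|(Y_T+|\varepsilon|)\log(Y_T+|\varepsilon|)\le|\varepsilon|(1+|\varepsilon|)^2\,Y_T(1+\log Y_T).$$
By independence, $\|h\|_P^2\le C(1+W_T+T^{2-\theta}\log^2T)\le CW_T$. Dividing $h$ by $-W_T$ gives
$$r_n(P)\le C(nW_T)^{-1/2}+T^2\log T/(nW_T).\tag{11}$$

*Lower bound.* Let $h=(g,f)\in\mathcal G_\theta$. For $j\ge1$, define
$$c_j=\int_j^{j+1}f(x)\,dx,\qquad\Delta_j^2=\iint_{[j,j+2)^2}\{g(y)-f(x)\}^2\,dx\,dy .$$
The joint density is at least $cj^{-\theta-1}$ on the $j$th square, and each point lies in at most two squares. Thus
$$\sum_jj^{-\theta-1}\Delta_j^2\le C\|h\|_P^2.\tag{12}$$
Both $\int_j^{j+1}|g-c_j|$ and $\int_j^{j+1}|g-c_{j+1}|$ are at most $\Delta_j$, so $|c_{j+1}-c_j|\le2\Delta_j$. Since $w(1)=0$, summation by parts gives
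$$1=D_\theta h=\sum_{j<T}\int_j^{j+1}(g-c_j)w'-\sum_{j<T}(c_{j+1}-c_j)w(j+1)+c_Tw(T)+\int_T^\infty gw' .$$
Use $|w'(y)|\le Cy^{-\theta-1}(1+\log y)$, and then the Cauchy–Schwarz inequality with (12), to obtain
$$\begin{aligned}1&\le C\sum_{j<T}j^{-\theta}\log(j+1)\,\Delta_j+C\|h\|_\infty T^{-\theta}\log T\\&\le CW_T^{1/2}\|h\|_P+C\|h\|_\infty T^{-\theta}\log T .\end{aligned}$$
Therefore
$$1/r_n(P)\le C\max\{(nW_T)^{1/2},\ nT^{-\theta}\log T\}.\tag{13}$$

Take $T=\lceil n^{1/(2+\theta)}\rceil$. Then $nT^{-\theta}\log T\asymp T^2\log T\le C(nW_T)^{1/2}$, so (11) and (13) give $r_n(P)\asymp(nW_T)^{-1/2}$. The three rates follow because $W_T$ has order $1$, $\log^3T$ or $T^{2-\theta}\log^2T$ according as $\theta>2$, $\theta=2$ or $\theta<2$.

Finally, the score $1/\theta-\log y$ is monotone, and Gaussian noise gives the joint density a monotone likelihood ratio. Attainment follows from Proposition 2 and Theorem 3. □
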